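# Universality of the sharp entropic uncertainty relation for Wigner matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fixed number $L\ge2$ of measurements performed in the eigenbases of independent $N\times N$ Wigner matrices with subgaussian entries. The matrices are either all real symmetric, or all complex Hermitian with off-diagonal entries satisfying $\mathbb E\xi^2=0$. One basis may be replaced by any deterministic basis over the same field. We prove that the minimal sum of the Shannon entropies equals $(L-1)(\ln N-\kappa)+o(1)$ in probability, where $\kappa=1-\gamma$ in the complex case and $\kappa=2-\gamma-\ln2$ in the real case. The constant recently found for Haar bases thus depends only on the symmetry class. The result covers matrices of random signs.

The main tool is a uniform Porter–Thomas law. For such matrices, the squared overlaps of a state with the eigenvectors follow the Porter–Thomas distribution simultaneously for any prescribed family of $e^{o(N)}$ states over the same field, and hence for all such states with $o(N)$ nonzero coordinates.

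## I. Introduction

An entropic uncertainty relation bounds from below the total entropy of several measurements, whatever the measured state. For two bases the classical bounds are due to Deutsch [1] and to Maassen and Uffink [2]. For more bases, strong relations have mostly come from the Haar measure on the unitary group [3–5]. Adamczak, Latała, Puchała and Życzkowski [6] showed that for $L$ Haar bases the minimal sum of entropies is $(L-1)\ln N-O(L)$, which answered a question of Wehner and Winter [3]. For fixed $L$ the additive constant was recently determined by Adamczak, Bednorz, Bednorz and Godlewski [7].

A Haar basis is the eigenbasis of an observable with Gaussian entries. The theorems above describe generic measurements only if they survive a change of the law of the entries. Their proofs give no indication of this, since they rest on unitary invariance, and a matrix of random signs has no continuous symmetry.

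Much is known about eigenvectors of Wigner matrices. They are delocalized [8, 9], and the projections of prescribed eigenvectors on prescribed directions are asymptotically Gaussian [10–13]. An uncertainty relation needs a different kind of statement. The state is chosen after the matrices are known, so exponentially many states compete. Moreover, the additive constant depends on the overlaps of the state with individual eigenvectors, which are very sensitive to the entries.

We prove that the Porter–Thomas law [14] for these overlaps holds uniformly over any prescribed family of $e^{o(N)}$ states (Theorem 3). We deduce that for fixed $L$ and subgaussian entries the optimal uncertainty relation is universal within each symmetry class, including its additive constant (Theorems 7 and 8).

The proof of Theorem 3 recovers a weak form of rotation invariance from independence. A single row can be made Gaussian without affecting the local spectral statistics of a fixed state, except with exponentially small probability. Gaussian integration by parts then gives one identity for each row. The sum of these $N$ identities is a Stein equation [15] for the Porter–Thomas law. The large overlaps are controlled separately, by a martingale which adds the rows one at a time.

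Section II recalls known results. Section III presents the theorems on eigenvector matrices. Two measurements are treated in Section IV and several in Section V. Section VI contains concluding remarks, and the proofs of the results on eigenvectors are given in the Appendices.

## II. Entropic uncertainty relations and Wigner matrices

Let $\mathbb F=\mathbb R$, $\beta=1$, or $\mathbb F=\mathbb C$, $\beta=2$. For an orthonormal basis $\mathcal B=(b_j)$ and a vector $\psi$ put $p_j=|\langle b_j,\psi\rangle|^2$ and
$$H(\mathcal B,\psi)=-\sum_jp_j\ln p_j,\qquad \nu(\mathcal B,\psi)=\frac1N\sum_j\delta_{Np_j}.$$
For unit $\psi$ we have $\ln N-H=\int a\ln a\,d\nu(a)$. If $d$ denotes the Wasserstein distance of order one, then
$$d\big(\nu(\mathcal B,x),\nu(\mathcal B,y)\big)\le\|x-y\|\,(\|x\|+\|y\|).\tag{1}$$
The *Porter–Thomas law* $\varrho_\beta$ has density proportional to $a^{\beta/2-1}e^{-\beta a/2}$ on $(0,\infty)$, and mean one. The constants $\kappa_\beta=\int a\ln a\,d\varrho_\beta$ are
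$$\kappa_1=2-\gamma-\ln2\simeq0.73,\qquad\kappa_2=1-\gamma\simeq0.42,$$
where $\gamma$ is the Euler constant.

**Theorem 1** ([7], sharpening [6]). *For a fixed number $L\ge2$ of independent Haar bases of $\mathbb C^N$, the minimal sum of entropies is $(L-1)(\ln N-\kappa_2)+O(1/\ln N)$ in probability.*

The coefficient of $1/\ln N$ is also computed in [7].

By a *Wigner matrix* we always mean a self-adjoint matrix $X=(\xi_{ij}/\sqrt N)$ over $\mathbb F$ whose entries $\xi_{ij}$, $i\le j$, are independent and satisfy
$$\mathbb E\xi_{ij}=0,\qquad\mathbb E|\xi_{ij}|^2=1,\qquad\mathbb E\exp(|\xi_{ij}|^2/K_0^2)\le2,$$
with $K_0$ independent of $N$. If $\mathbb F=\mathbb C$ we also require $\mathbb E\xi_{ij}^2=0$ for $i<j$. The entries need not be identically distributed. We write $\lambda_1\le\dots\le\lambda_N$ for the eigenvalues and $\mathcal U=(u_j)$ for an orthonormal eigenbasis in $\mathbb F^N$, chosen as any measurable function of $X$.

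We use the following consequences of the local semicircle law [16] and of gap universality [17].

**Theorem 2.** *(i) For every $D$ and large $N$, the following hold with probability at least $1-N^{-D}$: $\|X\|\le2+N^{-1/2}$, every unit eigenvector satisfies $\|u\|_\infty\le N^{-2/5}$, and the diagonal entries of $(X-E-iN^{-1/4})^{-1}$ have modulus at most $2$ for $|E|\le3$.*

*(ii) $\displaystyle\lim_{\delta\to0}\limsup_{N\to\infty}N^{-1}\,\mathbb E\,\#\{j:\lambda_{j+1}-\lambda_j\le\delta/N\}=0$.*

## III. Truncations of eigenvector matrices

Our first main result is the following.

**Theorem 3.** *Let $X$ be a Wigner matrix and let $\mathcal X_N$ be deterministic sets of unit vectors in $\mathbb F^N$ with $\ln|\mathcal X_N|=o(N)$. Then*
$$\max_{x\in\mathcal X_N}d\big(\nu(\mathcal U,x),\varrho_\beta\big)\to0\quad\text{in probability.}$$

Let $\mathcal B$ be a deterministic orthonormal basis of $\mathbb F^N$ and let $U=(\langle b_i,u_j\rangle)$. As in [6], $\|\widehat U^{(k,l)}\|$ is the largest operator norm of a $k\times l$ submatrix of $U$. Let $M_\beta(t)$ be the integral of $a$ over the upper tail of $\varrho_\beta$ of mass $t$. For instance, $M_2(t)=t(1-\ln t)$.

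**Corollary 4.** *If $1\le k=o(N)$, the convergence in Theorem 3 is uniform over all unit $x\in\mathbb F^N$ with at most $k$ nonzero coordinates in $\mathcal B$. Consequently*
$$\max_{1\le l\le N}\Big|\,\|\widehat U^{(k,l)}\|^2-M_\beta(l/N)\Big|\to0\quad\text{in probability.}$$

*Proof.* These vectors have an $\varepsilon$-net of size at most $(eN/k)^k(3/\varepsilon)^{2k}=e^{o(N)}$, so the first claim follows from (1). The sum of the $l$ largest probabilities is a 1-Lipschitz function of $\nu$, which gives the second. ∎

For a Haar unitary and $k=1$ the second claim is [6, Theorem 8].

The entropy also depends on the tail of $\nu$. For this we need a bound with a rate.

**Theorem 5.** *For every $\delta>0$ there is $C=C(\delta,K_0)$ such that for large $N$ and any deterministic $\mathcal B$, with probability at least $1-\delta$,*
$$\|\widehat U^{(k,k)}\|\le C\,(k/N)^{1/64}\qquad\text{for all }1\le k\le N.$$

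Finally, we need a transposed form of Corollary 4 for a bounded number of eigenvectors.

**Proposition 6.** *Fix $k$, a finite number of independent Wigner matrices over $\mathbb F$, and a deterministic $\mathcal B$. Then $d(\nu(\mathcal B,y),\varrho_\beta)\to0$ in probability, uniformly over unit vectors $y=\sum_{t\le k}c_tv_t$, where $c_t\in\mathbb F$, $|c_t|\le2$, and each $v_t\in\mathbb F^N$ is a unit eigenvector of one of the matrices.*

Theorem 5, Theorem 3 and Proposition 6 are proved in Appendices B, C and D respectively.

## IV. Asymptotic entropic uncertainty relations

We begin with two measurements.

**Theorem 7.** *Let $\mathcal B$ be any deterministic orthonormal basis of $\mathbb F^N$ and let $\mathcal U$ be the eigenbasis of a Wigner matrix over $\mathbb F$. Then*
$$\ln N-\min_\psi\big(H(\mathcal B,\psi)+H(\mathcal U,\psi)\big)\to\kappa_\beta\quad\text{in probability.}$$

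Here and below the minimum is over unit vectors in $\mathbb C^N$. For real bases it is attained at a real vector. Indeed, the outcome distributions of $\psi$ are then mixtures, with common weights, of those of its normalized real and imaginary parts, and the entropy is concave.

For example, the computational basis and a symmetric observable with independent $\pm1$ entries have the optimal bound $\ln N-0.7296\ldots+o(1)$. Theorem 7 is the case $L=2$ of the next result.

## V. Several measurements

**Theorem 8.** *Fix $L\ge2$. Let $\mathcal B_2,\dots,\mathcal B_L$ be the eigenbases of independent Wigner matrices over $\mathbb F$. Let $\mathcal B_1$ be either a further such eigenbasis or a deterministic orthonormal basis of $\mathbb F^N$. Then, in probability,*
$$\min_\psi\sum_{i=1}^LH(\mathcal B_i,\psi)=(L-1)(\ln N-\kappa_\beta)+o(1).$$
*Moreover, let $0<\varepsilon<0.4$. With probability tending to one, every unit $\psi\in\mathbb F^N$ whose sum of entropies is at most $(L-1)(\ln N-\kappa_\beta)+\varepsilon$ has squared overlap at least $e^{-2\varepsilon}$ with one of the $LN$ basis vectors.*

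The passage from norms of submatrices to entropies follows the majorization approach of [6, 18]. For Haar bases, minimizers are localized near basis vectors in [7].

*Proof.* Let $\psi\in\mathbb F^N$ be a unit vector with outcome probabilities $p^i_j$, and let $p_*$ be the largest of them. Put
$$D_i=\ln N-H(\mathcal B_i,\psi),\qquad \Phi_T(a)=a\min(\ln a,T),\qquad M(t)=\sum_{i,j}p^i_j\,\mathbf 1\{Np^i_j>e^t\}.$$
For every $T\ge0$,
$$\sum_iD_i=\sum_i\int\Phi_T\,d\nu(\mathcal B_i,\psi)+\int_T^\infty M(t)\,dt.\tag{2}$$
Take for $\psi$ the first vector of $\mathcal B_1$. Then $D_1=\ln N$, and for $i\ge2$ Theorem 3 gives $D_i\ge\int\Phi_T\,d\varrho_\beta-o(1)$. Letting $T\to\infty$ gives the upper bound on the minimum.

For the lower bound we work on the event that Theorem 5 holds for every pair of bases. By conditioning, its probability is arbitrarily close to one if $C$ is large. Orthogonal projections satisfy $\|\sum_iP_i\|\le1+(L-1)\max_{i\ne i'}\|P_iP_{i'}\|$. In each basis fewer than $Ne^{-t}$ outcomes contribute to $M(t)$. Hence
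$$M(t)\le1+Ce^{-t/64},\qquad M(t)=0\ \text{ for }t\ge\ln(Np_*).\tag{3}$$

It suffices to consider $\psi$ with $\sum_iD_i\ge\ln N$. Fix a large $b$. Since $\Phi_0\le0$ and $M$ is nonincreasing, (2) and (3) give
$$\ln N\le(\ln N-b)+C+b\,M(\ln N-b).$$
Let $y_i$ be the projection of $\psi$ on those vectors of $\mathcal B_i$ for which $p^i_j>e^{-b}$. The last inequality says that $\sum_i\|y_i\|^2\ge1-C/b$. At most $Le^b$ vectors are involved, and by Theorem 5 their Gram matrix is $I+o(1)$. Therefore
$$\sum_i\|y_i\|^2\le1+o(1),\qquad\Big\|\psi-\sum_iy_i\Big\|^2\le C/b+o(1).$$

Put $z_i=\sum_{i'\ne i}y_{i'}$ and $\alpha_i=\|z_i\|^2$. Uniformly in $\psi$, the measure $\nu(\mathcal B_i,z_i)$ is within $o(1)$ of $\varrho_\beta$ dilated by $\alpha_i$. If $\mathcal B_i$ is random, condition on the other bases and apply Theorem 3 to a net of polynomial size. If it is deterministic, use Proposition 6.

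The integral of $\Phi_T$ against the dilated law is at most $\alpha_i\kappa_\beta+\alpha_i\ln\alpha_i$, and $\alpha_i\le1+o(1)$. Since $\Phi_T$ is uniformly continuous, (1) applied to $\psi-y_i$ and $z_i$ yields
$$\int\Phi_T\,d\nu(\mathcal B_i,\psi)\le T\|y_i\|^2+\alpha_i\kappa_\beta+r_T(b)+o(1),$$
where $r_T(b)\to0$ as $b\to\infty$. Also $\sum_i\alpha_i\le L-1+o(1)$ and $p_*>e^{-b}$. Inserting this and (3) into (2), we get
$$\sum_iD_i\le\ln N+\ln p_*+(L-1)\kappa_\beta+Ce^{-T/64}+Lr_T(b)+o(1).$$
Choosing first $T$ and then $b$ large proves both claims. ∎

## VI. Concluding remarks

For Wigner matrices with subgaussian entries and a fixed number of measurements, the optimal entropic uncertainty bound depends, up to $o(1)$, only on the symmetry class. The same holds for the norms of the $k\times l$ truncations of the eigenvector matrix when $k=o(N)$.

Several questions remain open. We give no rate in Theorem 3, so we do not know whether the term of order $1/\ln N$ found in [7] is universal. The exponent $1/64$ has not been optimized. It is natural to conjecture that Proposition 6 extends to all combinations of $o(N)$ eigenvectors, and that $\|\widehat U^{(k,l)}\|$ is universal also when both sizes are proportional to $N$.

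## Appendix A: Notation and tools

Inner products are antilinear in the first argument. The constants $C,c>0$ may depend on $K_0$. For a fixed unit vector $x$ we write
$$G(z)=(X-z)^{-1},\qquad s(z)=N^{-1}\operatorname{tr}G(z),\qquad g(z)=\langle x,G(z)x\rangle.$$
The Stieltjes transform $m(z)$ of the semicircle law solves $m^2+zm+1=0$. The symbol $\circ$ denotes the entrywise product and $\preceq$ the positive semidefinite order.

Let $h$ be a vector of off-diagonal entries from one column of $X$. We use three standard facts.

**(A1)** The Hanson–Wright inequality [19]: for a fixed matrix $B$ and $|\lambda|\,\|B\|\le cN$,
$$\mathbb E\exp\big(\lambda\operatorname{Re}(\langle h,Bh\rangle-N^{-1}\operatorname{tr}B)\big)\le\exp(C\lambda^2\|B\|_{HS}^2/N^2).$$

**(A2)** Let $\tilde h$ be a standard Gaussian vector multiplied by $C/\sqrt N$. If $f\ge0$ is convex and $\ell$-Lipschitz, and $0\le\lambda\le cN/\ell^2$, then
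$$\mathbb Ee^{\lambda f(h)^2}\le\mathbb Ee^{\lambda f(\tilde h)^2}\le\exp\big(2\lambda\,\mathbb Ef(\tilde h)^2\big).$$
The first inequality holds because a centered subgaussian variable is dominated in the convex order by a Gaussian one. The second is the inequality of Aida, Masuda and Shigekawa [20].

**(A3)** Kolmogorov's weak type inequality: for a complex measure $\mu$ on $\mathbb R$ and $\eta\ne0$, the set of $E$ with $|\int(\lambda-E-i\eta)^{-1}d\mu(\lambda)|>t$ has Lebesgue measure at most $C\|\mu\|/t$.

## Appendix B: Proof of Theorem 5

### 1. An isotropic law with exponential probability

Let $\varepsilon$ be smaller than a suitable constant, and put
$$w=\varepsilon^{-30},\qquad\eta=w/N,\qquad\sigma=\varepsilon\eta.$$
Assume $\eta\le\varepsilon^2$. Consider the points $z_j=j\sigma+i\eta$ with $|j\sigma|\le2-\varepsilon$. Their number $J$ lies between $3/\sigma$ and $5/\sigma$. The values $m_j=m(z_j)$ satisfy $\operatorname{Im}m_j\ge\varepsilon$ and $3/4\le|m_j|<1$.

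**Proposition 9.** *There is an event $\Omega_\varepsilon$ of probability at least $1-\varepsilon$ on which $|s(z_j)-m_j|\le\varepsilon$ for all but $\varepsilon J$ indices $j$. For every fixed unit $x$, the following hold on $\Omega_\varepsilon$ outside an event of probability $\exp(-\varepsilon^{10}N)$:*

*(a) $|g(z_j)-m_j|\le\varepsilon$ for all but $2\varepsilon J$ indices $j$;*

*(b) $\sum_{l\in T}|\langle u_l,x\rangle|^2\le C\varepsilon$ whenever $|T|\le\varepsilon^{32}N$.*

*Proof of Theorem 5.* Intersect the events $\Omega_\varepsilon$ over the admissible dyadic $\varepsilon\le\varepsilon_1$. This costs probability at most $2\varepsilon_1$. Given $k$, take the least dyadic $\varepsilon\ge(k/N)^{1/32}$. If $\varepsilon>\varepsilon_1$, the claim is trivial for large $C$.

Otherwise apply (b) to a $1/2$-net of each sphere spanned by $k$ vectors of $\mathcal B$. There are at most $\exp(5k\ln(eN/k))$ points in all, and $\varepsilon^{10}N\ge6k\ln(eN/k)$ if $\varepsilon_1$ is small. Hence $\|\widehat U^{(k,k)}\|\le2\sqrt{C\varepsilon}$, except on events whose probabilities sum over $k$ to $o(1)$. ∎

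*Proof that (a) implies (b).* Keep the indices $j$ that satisfy (a) and for which $j\sigma$ is at distance at least $\eta/\varepsilon$ from every $\lambda_l$, $l\in T$. At most $C\varepsilon J$ indices are discarded. Let
$$\chi(\lambda)=\frac\sigma\pi\sum_{j\text{ kept}}\operatorname{Im}\frac1{\lambda-z_j}.$$
Then $\chi\le1+\varepsilon$ everywhere and $\chi(\lambda_l)\le C\varepsilon$ for $l\in T$. On the other hand $\langle x,\chi(X)x\rangle\ge1-C\varepsilon$, by (a) and because $\operatorname{Im}m(E+i0)/\pi$ is a probability density. These three facts give (b). ∎

To prove (a) we let the matrix grow row by row and move the spectral parameter along a characteristic. A related use of characteristics, in continuous time, appears in [21]. Let $X_n$ be the upper left $n\times n$ corner of $X$, and put
$$\tau=\frac nN,\qquad z_{j,n}=z_j+(1-\tau)m_j=-\frac1{m_j}-\tau m_j,\qquad w_n=w+N-n.$$
Then $\varepsilon w_n\le N\operatorname{Im}z_{j,n}\le w_n$. Put also $\theta=\varepsilon^5$ and $\theta_n=\theta\,(w/w_n)^{1/4}$.

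### 2. Regular points

Call $j$ *regular* if $|s(z_j)-m_j|\le\theta$ and
$$\big|[(X_n-z_{j,n})^{-1}]_{nn}-m_j\big|\le\theta_n\quad\text{for all }1\le n\le N.$$
Let $\Omega_\varepsilon$ be the event that at most $\varepsilon J$ indices are not regular. It does not involve $x$, and $\mathbb P(\Omega_\varepsilon)\ge1-\varepsilon$ by Markov's inequality and the next lemma. The lemma is a weak local law on the microscopic scale, proved by the usual descent in $\operatorname{Im}z$; compare [22].

**Lemma 10.** *Each $j$ is regular with probability at least $1-\varepsilon^2$.*

*Proof.* Fix $j,n$ and put $t=\varepsilon^2\theta_n$. In this proof $G$ is the resolvent of $X_n$ and $s=N^{-1}\operatorname{tr}G$. We write $s^{(i)}$ for the same quantity with row and column $i$ removed.

Let $\zeta_k=\operatorname{Re}z_{j,n}+i2^k\operatorname{Im}z_{j,n}$ for $0\le k\le k_*$, where $k_*$ is the first index with $\operatorname{Im}\zeta_k\ge1$. Let $\omega_k$ solve $\omega+\tau/\omega=\zeta_k$ in the upper half-plane, so that $\omega_0=-1/m_j$. The derivative $d\omega/d\zeta=(1-\tau/\omega^2)^{-1}$ has positive real part, and $d\ln\omega/d\zeta=(\omega-\tau/\omega)^{-1}$ has negative imaginary part. Hence $\operatorname{Im}\omega_k\ge\varepsilon$ and $|\omega_k|\ge1$ for all $k$.

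Let $B_k$ be the set of $i\le n$ for which, at the point $\zeta_k$,
$$|G_{ii}^{-1}+\zeta_k+s^{(i)}|>t\,(1+\operatorname{Im}s^{(i)}).$$
By Schur's formula and (A1),
$$\mathbb P(i\in B_k)\le Ce^{-ct^2N\operatorname{Im}\zeta_k}\le Ce^{-c2^k\sqrt{w_n}}.$$
Since $1/t\le w_n$, outside an event of probability $Cw_ne^{-c\sqrt{w_n}}$ we have
$$n\notin B_0,\qquad\sum_k2^k|B_k|\le tN.\tag{B1}$$
These probabilities sum over $n$ to less than $\varepsilon^2$.

Assume (B1). We show by downward induction on $k$ that at $\zeta_k$
$$|s+\tau/\omega_k|\le Ct/\varepsilon,\qquad|G_{ii}+1/\omega_k|\le Ct/\varepsilon\quad(i\notin B_k).\tag{B2}$$
In particular $|G_{ii}|\le2$ for $i\notin B_k$.

For $k<k_*$, let $l$ be the least index above $k$ such that $i\notin B_l$ or $l=k_*$. Since $|\partial_\zeta G_{ii}|\le|G_{ii}|/\operatorname{Im}\zeta$, we have $|G_{ii}(\zeta_k)|\le2^{l-k+1}$. If $l>k+1$ or $i\in B_k$, then $i\in B_{l-1}$. So (B1) gives
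$$\frac1N\sum_{i\le n}|G_{ii}|\le5,\qquad\frac1N\sum_{i\in B_k}|G_{ii}|\le4t.$$
The same bounds hold for $k=k_*$, where all $|G_{ii}|\le1$.

By interlacing, $|s-s^{(i)}|\le t$. Thus $-1/G_{ii}=\zeta_k+s+O(t)$ for $i\notin B_k$, and
$$(s+\tau/\omega_k)(s+\omega_k)=\frac1N\sum_{i\le n}\big(1+(\zeta_k+s)G_{ii}\big)=O(t).$$
As $|s+\omega_k|\ge\varepsilon$, this proves (B2). Taking $k=0$ for every $n$ gives regularity. ∎

### 3. One step

Let $x^{(n)}=(x_1,\dots,x_n)$. We often omit the index $j$, writing $m=m_j$ and $z=z_{j,n}$. Put
$$g_n=\langle x^{(n)},(X_n-z_{j,n})^{-1}x^{(n)}\rangle+(1-\|x^{(n)}\|^2)\,m.$$
Then $g_0=m_j$, $g_N=g(z_j)$ and $\operatorname{Im}g_n\ge0$. We follow the bounded quantity $\varphi(g_n)$, where $\varphi(u)=1/(u+i)$.

At step $n$ let $h$ be the part of column $n$ above the diagonal. Put $y=x^{(n-1)}$, $R=(X_{n-1}-z)^{-1}$ and
$$g'=\langle y,Ry\rangle+(1-\|y\|^2)m,\qquad F=g'+i,$$
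$$v=\frac{Ry}F,\qquad v'=\frac{R^*y}{\bar F},\qquad q=\sqrt{\operatorname{Im}z}\;\frac{R^*Ry}{\|Ry\|},$$
with $q=0$ if $y=0$. These depend only on $X_{n-1}$. They satisfy $|F|\ge1$ and
$$\|v\|^2=\|v'\|^2\le\frac N{\varepsilon w_n|F|},\qquad\|q\|^2\le\frac N{\varepsilon w_n}.\tag{B3}$$
Let $a=|\langle v,h\rangle|+|\langle v',h\rangle|$ and $b=|\langle q,h\rangle|$. Define a martingale difference and an error term by
$$D_{j,n}=m\Big[\frac{x_n\langle v',h\rangle+\bar x_n\langle h,v\rangle}F-\langle v',h\rangle\langle h,v\rangle+\frac{\langle v',v\rangle}N\Big],$$
$$E_{j,n}=\theta_na^2+\theta^{-1}\Big(a-\tfrac12\sqrt{\theta_n/|F|}\Big)_+^2+\big(b-\tfrac14\sqrt\varepsilon\big)_+^2.$$

**Lemma 11.** *If $j$ is regular, then*
$$|\varphi(g_n)-\varphi(g_{n-1})-D_{j,n}|\le C\varepsilon^{-1}\big(\theta|x_n|^2+E_{j,n}\big)+C(\varepsilon w_n)^{-2}.$$

*Proof.* Since $z_{j,n-1}=z+m/N$, the resolvent identity and (B3) give
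$$g_{n-1}-g'=mF^2\langle v',v\rangle/N+O\big(|F|(\varepsilon w_n)^{-2}\big)=O\big(|F|/(\varepsilon w_n)\big).$$
Hence $\varphi(g')-\varphi(g_{n-1})=m\langle v',v\rangle/N+O((\varepsilon w_n)^{-2})$.

Let $\mu=[(X_n-z)^{-1}]_{nn}=-1/(z+\langle h,Rh\rangle-X_{nn})$, so that $|\mu-m|\le\theta_n$. Schur's formula gives
$$\Delta:=g_n-g'=\mu\,(F\langle v',h\rangle-\bar x_n)(F\langle h,v\rangle-x_n)-m|x_n|^2.$$
We have
$$\varphi(g_n)-\varphi(g')=-\frac\Delta{F^2}+r,\qquad r=\frac{\Delta^2}{F^2(F+\Delta)}.$$
Replacing $\mu$ by $m$ in $-\Delta/F^2$ produces the remaining terms of $D_{j,n}$, with an error of at most $2\theta_n(a^2+|x_n|^2)$. It remains to bound $r$. Note that
$$|\Delta|\le C\big(|F|^2a^2+|F|\,a|x_n|+\theta_n|x_n|^2\big).$$

If $|F|a^2\le\theta_n$, then $|\Delta|\le|F|/2$ and $|r|\le C\theta_n(a^2+|x_n|^2)$.

Suppose $|F|a^2>\theta_n$. Then
$$|\Delta|/|F|^2\le C(a^2/\theta+\theta|x_n|^2)\le C(E_{j,n}+\theta|x_n|^2).$$
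If $b^2>\varepsilon/4$, then $E_{j,n}\ge\varepsilon/16$, and the trivial bound $|r|\le2+|\Delta|/|F|^2$ suffices. If $b^2\le\varepsilon/4$, it suffices to show that $|F+\Delta|\ge c\varepsilon|F|$, because $r=(\Delta/F^2)(1-F/(F+\Delta))$. Consider
$$\Gamma=\begin{pmatrix}F-m|x_n|^2&\langle y,Rh\rangle-\bar x_n\\ \langle h,Ry\rangle-x_n&-1/\mu\end{pmatrix},\qquad F+\Delta=-\mu\det\Gamma.$$
For $e=(-\Gamma_{12}/\Gamma_{11},1)$ we have $\langle e,\Gamma e\rangle=\det\Gamma/\Gamma_{11}$ and
$$\operatorname{Im}\langle e,\Gamma e\rangle\ge\operatorname{Im}z\,\big(1+\operatorname{dist}(Rh,\mathbb C\,Ry)^2\big)=\operatorname{Im}(-1/\mu)-b^2\ge\varepsilon/4.$$
Finally $|\Gamma_{11}|\ge\max(1,|F|-1)\ge|F|/2$ and $|\mu|\ge1/2$. ∎

### 4. Almost orthogonality

The next lemma treats all grid points together. Its first estimate is a discrete form of Kato smoothing [23].

**Lemma 12.** *For each $n$, the Gram matrices of $(v_j)$ and $(v'_j)$ have norm at most $C/\sigma$, and that of $(q_j)$ has norm at most $C/(\varepsilon\sigma)$. Moreover, for fixed $|c_j|\le1$, the quantities $\|\sum_jc_jv_jv_j'^*\|_{HS}^2$ have deterministic upper bounds whose sum over $n$ is at most $CNJ/(\varepsilon\sigma)$.*

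*Proof.* Consider the positive semidefinite matrices
$$\mathcal C=\Big(\frac i{m_j-\bar m_k}\Big),\qquad Z_\tau=\Big(\sum_{l\ge0}\tau^l(m_j\bar m_k)^{l+1}\Big),\qquad S_\tau=\mathcal C\circ Z_\tau.$$
For $\tau=n/N$ the formula for $z_{j,n}$ gives $S_\tau(j,k)=i/(z_{j,n}-\bar z_{k,n})$. By the Schur product theorem, both $S_\tau$ and $S_\tau\circ S_\tau=\mathcal C\circ\partial_\tau S_\tau$ increase with $\tau$. The quadratic form of $S_1$ is $\int_0^\infty|\sum_jc_je^{ij\sigma t}|^2e^{-2\eta t}dt$, so $\|S_1\|\le C/\sigma$ by Parseval's identity.

Let $V(j,k)=\langle v_k,v_j\rangle=\langle v'_j,v'_k\rangle$ and $\alpha_j=(g'_j-i)/(g'_j+i)$. The resolvent identity gives
$$V(j,k)+(1-\|y\|^2)\frac{Z_\tau(j,k)}{F_j\bar F_k}=S_\tau(j,k)\,\frac{g'_j-\bar g'_k}{iF_j\bar F_k}=\tfrac12S_\tau(j,k)(1-\alpha_j\bar\alpha_k).$$
Hence $V\preceq S_\tau\preceq S_1$, which bounds the first two Gram matrices.

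The Hilbert–Schmidt norm in the statement equals $\sum c_j\bar c_kV(j,k)^2$, and $V\circ V\preceq S_\tau\circ S_\tau$. Comparing the sum over $n<N$ with an integral in $\tau$, we get
$$\sum_{n\le N}S_{n/N}\circ S_{n/N}\preceq N\,\mathcal C\circ S_1+S_1\circ S_1.$$
The diagonals of $\mathcal C$ and $S_1$ are at most $1/\varepsilon$ and $N$. So the right side has norm at most $CN/(\varepsilon\sigma)$.

Finally,
$$\sum_j|\langle q_j,h\rangle|^2\le\|h\|^2\sup_{\lambda\in\mathbb R}\sum_j\frac{\operatorname{Im}z_{j,n}}{|\lambda-z_{j,n}|^2}.$$
Since $|1-\tau u|\ge|1-u|/2$ for $|u|\le1$, we have $|z_{j,n}-\bar z_{k,n}|\ge|j-k|\sigma/2$. If $z_{k,n}$ is the point nearest to $\lambda$, then $|\lambda-z_{j,n}|\ge\max(|j-k|\sigma/4,\ \varepsilon w_n/N)$. The last sum is therefore at most $C/(\varepsilon\sigma)$. ∎

### 5. Proof of Proposition 9(a)

Fix $c_j\in\{\pm1,\pm i\}$. The sum $\sum_jc_jD_{j,n}$ has a linear and a centered quadratic part in $h$. By Lemma 12, the coefficient vectors of the linear part have squared norm at most $C|x_n|^2J/\sigma$, and the matrix of the quadratic part has norm at most $C/\sigma$. Apply (A1) conditionally at each step, together with the Hilbert–Schmidt bound of Lemma 12. For $0\le\lambda\le cN\sigma$ we obtain
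$$\mathbb E\exp\Big(\lambda\operatorname{Re}\sum_{j,n}c_jD_{j,n}\Big)\le\exp\Big(\frac{C\lambda^2J}{\varepsilon\sigma N}\Big).$$
Take $\lambda=c\varepsilon^4N\sigma$ and sum over the $4^J$ choices of $(c_j)$, noting that $J\le5\varepsilon^{29}N$. Outside an event of probability $\exp(-c\varepsilon^7N)$,
$$\sum_j\Big|\sum_nD_{j,n}\Big|\le2\varepsilon^3J.$$

The function $h\mapsto(\sum_jE_{j,n})^{1/2}$ is convex. By Lemma 12 its squared Lipschitz constant is at most $C/(\theta\sigma)$. By (B3) and the inequality $(a-t)_+^2\le a^4/t^2$, the mean of $E_{j,n}$ at the Gaussian vector $\tilde h$ is at most
$$C\Big(\frac{\theta_n}{\varepsilon w_n}+\frac1{\theta\theta_n\varepsilon^2w_n^2}+\frac1{\varepsilon^3w_n^2}\Big).$$
These bounds sum over $n$ to at most $C\varepsilon^4$. Applying (A2) conditionally with $\lambda=cN\theta\sigma$, we get $\sum_{j,n}E_{j,n}\le C\varepsilon^4J$ outside an event of probability $\exp(-c\varepsilon^9N)$.

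When both estimates hold, Lemma 11 gives
$$\sum_{j\text{ regular}}|\varphi(g(z_j))-\varphi(m_j)|\le C\varepsilon^3J.$$
Each $j$ with $|g(z_j)-m_j|>\varepsilon$ contributes at least $\varepsilon/6$. So there are at most $\varepsilon J$ such regular indices. ∎

## Appendix C: Proof of Theorem 3

In this appendix "$\to0$" means that the maximum of the modulus over $x\in\mathcal X_N$ tends to zero in probability. Unless stated otherwise, $E$ ranges over $[-2,2]$. We write $G_{ax}=\langle e_a,Gx\rangle$ and $G_{xa}=\langle x,Ge_a\rangle$, where $(e_a)$ is the standard basis.

### 1. Replacing one row

The *profile* $\Pi_{a,E}$ is the function on the upper half-plane
$$\zeta\mapsto\left(\begin{pmatrix}g&G_{xa}\\G_{ax}&G_{aa}\end{pmatrix},\ s\right)(E+\zeta/N).$$
It belongs to the space $\mathbb X$ of pairs of holomorphic functions with nonnegative imaginary part, equipped with locally uniform convergence. A closed subset of $\mathbb X$ is compact if it is bounded at one point $\zeta$.

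**Lemma 13.** *Let $\Psi$ be continuous and compactly supported on $[-2,2]\times\mathbb X$, and put $I_a=\int\Psi(E,\Pi_{a,E})\,dE$. Let $I_a^{\rm G}$ be obtained from $I_a$ by replacing the off-diagonal entries $\xi_{ia}$ with independent standard Gaussian variables and averaging over them. Then $\max_a|I_a-I_a^{\rm G}|\to0$.*

*Proof.* By the Stone–Weierstrass theorem we may assume that $\Psi$ is a smooth compactly supported function of $E$ and of the values of the profile at finitely many points. Condition on $X_{aa}$ and on the minor $M$ obtained by removing row and column $a$. Then $I_a$ is a bounded function $I(h)$ of the remaining column $h$.

*Concentration.* Let $k=h'-h$ and $\rho=\|k\|\le1$. Then $G'-G=-G(e_ak^*+ke_a^*)G'$. By (A3), outside a set of $E$ of measure $C\rho^{1/3}$, the matrix entries of the two profiles differ by at most $C\rho^{1/3}$ at the chosen points. The identity $\int_{\mathbb R}\|G(E+i\eta)y\|^2dE=\pi\|y\|^2/\eta$ gives $\int|s'-s|\,dE\le C\rho$. Thus
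$$|I(h)-I(h')|\le C\|h-h'\|^{1/3}.$$
Now fix $\rho>0$. Let $\mathcal K$ be the set of $h$ for which any $\rho N$ coordinates have squared norm at most $C\rho\ln(e/\rho)$. Its complement has probability at most $e^{-\rho N}$. By concentration of product measures in the Hamming distance [24], outside an event of probability $Ce^{-c\rho^2N}$, the vector $h$ lies in $\mathcal K$ and differs in at most $\rho N$ coordinates from a point of $\mathcal K$ at which $I$ is at most its median. The same holds with "at least". Hence, for large $N$,
$$\mathbb P(|I-\mathbb EI|>\varepsilon)\le e^{-c(\varepsilon)N},$$
uniformly in $M,X_{aa},x$. This permits a union bound over $a$ and $x\in\mathcal X_N$.

*Comparison of the means.* Let $R=(M-E-\zeta/N)^{-1}$, with $\zeta$ one of the chosen points, and drop the coordinate $a$ of $x$. By Schur's formula, the profile depends on $h$ only through the forms
$$\langle h,Rh\rangle,\qquad N^{-1}\langle h,R^2h\rangle,\qquad\langle x,Rh\rangle,\qquad\langle h,Rx\rangle.$$
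Since $\Psi$ vanishes when $|G_{aa}|$ is large, it is a uniformly Lipschitz function of these forms as long as the last three stay bounded.

Let $V(E)$ be the sum over the chosen points of $\|R\|_{HS}^2/N^2+\|Rx\|^2/N$. Then $\int V\,dE\le C$, so it is enough to treat those $E$ for which $V(E)$ is below a large constant. For such $E$ all four forms have bounded variance and the last three have bounded mean.

Apply Theorem 2(i) to the $N$ minors. With probability tending to one, $\|\mathbf 1\{|M-E|\le N^{-1/4}\}e_i\|^2\le CN^{-1/4}$ for all $a,i,E$. Hence
$$|\langle e_i,Ry\rangle|\le CN^{-1/8}\|Ry\|+CN^{1/4}\|y\|\quad\text{for every }y.$$
It follows that
$$\max_i|(Rx)_i|^2/N,\qquad\max_i\|Re_i\|^2/N^2,\qquad\sum_i|R_{ii}|^2/N^2$$
are all $O(N^{-1/4})$, and likewise for $R^*$, $R^2/N$ and its adjoint. So the diagonal parts of the quadratic forms have vanishing variance, and every coordinate of $h$ has vanishing influence on the other parts. By the invariance principle for finitely many multilinear polynomials with small influences [25], the mean of $\Psi$ changes by $o(1)$ when $h$ is made Gaussian. This is uniform in $a$ and $x$. ∎

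### 2. A Stein identity

Fix $f\in C_c^\infty(0,\infty)$, numbers $0<\delta<1<w$, and a continuous function $\omega$ on $[-2,2]$. Fix also a smooth $\vartheta:\mathbb C\to[0,1]$ which equals $1$ for $|u|\le2$ and $0$ for $|u|\ge3$. Put $z_1=E+i\delta/N$, $z_2=E+iw/N$ and
$$P=\operatorname{Im}G(z_1),\quad Q=\operatorname{Im}G(z_2),\quad p=\langle x,Px\rangle,\quad q=\langle x,Qx\rangle,$$
$$\alpha=\omega(E)\,f(\delta p)\,\vartheta(g(z_2))\,\vartheta(s(z_2)),\qquad K=\alpha\,(Pxx^*Q-Qxx^*P).$$
The matrix $K$ is anti-Hermitian. It generates a rotation which mixes eigenvectors with eigenvalues near $E$.

**Lemma 14.** *With the divergence taken in $\mathbb F^N=\mathbb R^{\beta N}$,*
$$\frac1N\int\operatorname{div}_x(Kx)\,dE\to0.$$

*Proof.* Constants may depend on the fixed data. Regard $A=N[X,K]$ as a vector field on the real space of self-adjoint matrices $X$. For a linear map $T$ of this space define
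$$\mathcal S_TA=\frac\beta2\operatorname{tr}(X\,TA)-\frac1N\operatorname{div}_X(TA).$$
Let $T_aY=e_ae_a^*Y+Ye_ae_a^*$, so that $\sum_aT_a=2I$, and let $\Lambda_a=\mathcal S_{T_a}A$.

*The sum over rows.* We have $\operatorname{tr}(XA)=0$. Moreover, $K$ is equivariant under simultaneous rotations of $X$ and $x$. The divergence of the field $([K,X],Kx)$ in the pair $(X,x)$ is therefore the trace of $Y\mapsto[Y,K]$ on the Lie algebra, which is zero. Hence
$$\frac1N\sum_a\Lambda_a=-\frac2N\operatorname{div}_x(Kx).\tag{C1}$$

*The size of one term.* Let $\mathcal Z=\{z_1,\bar z_1,z_2,\bar z_2\}$. We have $N(X-E)P=\delta\operatorname{Re}G(z_1)$, and similarly for $Q$. Thus
$$A=\alpha A_0,\qquad A_0=\sum_{z,z'\in\mathcal Z}c_{zz'}G(z)xx^*G(z'),$$
where the $c_{zz'}$ depend only on $\delta$ and $w$.

Let $R$ range over the products of $l\le3$ resolvents at points of $\mathcal Z$, multiplied by $N^{1-l}$, and put $Y_a=\sum_R|(Rx)_a|^2$. The quantities $(Rx)_a$ and $\langle x,Rx\rangle$ are divided differences of entries of the profile, so they are continuous functions of it. The term $\Lambda_a$ vanishes unless $E$ belongs to
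$$\mathcal E=\{E:|g(z_2)|\le3,\ |s(z_2)|\le3\}.$$
On $\mathcal E$ all $\langle x,Rx\rangle$ and all $s(z)$, $z\in\mathcal Z$, are bounded.

A term $Y\mapsto BYC$ contributes $\operatorname{tr}B\operatorname{tr}C$ to the trace of a map of Hermitian matrices. For real symmetric matrices it contributes $\frac12(\operatorname{tr}B\operatorname{tr}C+\operatorname{tr}BC^T)$. Writing $D$ for the derivative in $X$ and using $DG[Y]=-GYG$, we find
$$\begin{aligned}\Lambda_a={}&\beta\alpha\operatorname{Re}\sum c_{zz'}\big(x_a+zG_{ax}(z)\big)G_{xa}(z')-\tfrac1ND\alpha[T_aA_0]+(2-\beta)\alpha r_a\\&+\tfrac\beta2\alpha\sum c_{zz'}\Big\{\big(s(z)+s(z')\big)G_{ax}(z)G_{xa}(z')+\big(G_{aa}(z)+G_{aa}(z')\big)\tfrac1N\langle x,G(z')G(z)x\rangle\Big\}.\end{aligned}$$
Here $r_a$ and $N^{-1}D\alpha[T_aA_0]$ are quadratic expressions in the $(Rx)_a$ and their conjugates. Their coefficients are bounded continuous functions of $E$ and the profile.

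Since $A_0$ is a commutator, $\sum c_{zz'}\langle x,G(z')G(z)x\rangle=\operatorname{tr}A_0=0$. In the last term we may therefore subtract $G_{aa}(z_2)$ from each $G_{aa}$, and the differences are $O(\operatorname{Im}G_{aa}(z_2))$. Consequently
$$|\Lambda_a|\le CV_a,\qquad V_a=\mathbf 1_{\mathcal E}\,\big(1+Y_a+\operatorname{Im}G_{aa}(z_2)\big).$$

*Truncation.* At the point $z_2$ let
$$Z_a=(1+|G_{aa}|^2)^{1/2}+|G_{ax}|^2+|G_{xa}|^2.$$
For a large $k$ put $\chi_a=\vartheta(Z_a/k)$. The rule $DG[Y]=-GYG$ gives $N^{-1}|DZ_a[T_aA]|\le CZ_aV_a$. Hence
$$|\mathcal S_{T_a}(\chi_aA)-\Lambda_a|\le CV_a\mathbf 1\{Z_a\ge k\},\tag{C2}$$
with $C$ independent of $k$.

By the formulas above, there is a continuous compactly supported $\Psi$, independent of $N$, $a$ and $x$, such that
$$\mathcal S_{T_a}(\chi_aA)=\Psi(E,\Pi_{a,E})+O_k(|x_a|+N^{-1}).$$
Let $T_a^0$ be the orthogonal projection onto the off-diagonal part of row and column $a$. Replacing $T_a$ by $T^0_a$ changes the left side by $O_k(|X_{aa}|+N^{-1})$. When that row is Gaussian, $\mathcal S_{T_a^0}(\chi_aA)$ has conditional mean zero, by integration by parts against $\exp(-\beta N\operatorname{tr}X^2/4)$. The averages over $a$ of $|x_a|$ and $|X_{aa}|$ tend to zero. Lemma 13 therefore gives, for every fixed $k$,
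$$\frac1N\sum_a\int\mathcal S_{T_a}(\chi_aA)\,dE\to0.\tag{C3}$$

*Removing the truncation.* Let $\rho(E)$ be the fraction of indices $a$ with $Z_a\ge k$. By (A3), $\int\rho\,dE\le Ck^{-1/2}$. We work on the event of Theorem 5 for the standard basis.

Since $\operatorname{Im}G_{aa}(z_2)=\sum_j|u_j(a)|^2\operatorname{Im}(\lambda_j-z_2)^{-1}$, its contribution to $N^{-1}\sum_aV_a\mathbf 1\{Z_a\ge k\}$ is at most $C\rho(E)^{1/32}$.

For $Y_a$, split $Rx$ according to whether $|\lambda_j-E|\le b/N$. The distant part satisfies $N^{-1}\int\|\cdot\|^2dE\le C/b$. For $E\in\mathcal E$, the near part has squared norm at most $CN$ and involves at most $C_b$ eigenvectors. Altogether
$$\frac1N\sum_a\int V_a\mathbf 1\{Z_a\ge k\}\,dE\le\frac Cb+C\int\big(\rho(E)+C_b/N\big)^{1/32}dE.$$
This is arbitrarily small for large $b$, $k$ and $N$. The lemma follows from (C1)–(C3). ∎

### 3. Identification of the law

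Write $a_j=N|\langle u_j,x\rangle|^2$. Apply Proposition 9 with a union bound over $\mathcal X_N$. For each small fixed $\varepsilon$, with probability at least $1-\varepsilon-o(1)$, two facts hold for all $x\in\mathcal X_N$. First, the $a_j$ are uniformly integrable:
$$\frac1N\sum_{j\in T}a_j\le C\varepsilon\quad\text{whenever }|T|\le\varepsilon^{32}N.\tag{C4}$$
Second, for $w=\varepsilon^{-30}$ and outside a set of $E$ of measure $C\varepsilon$,
$$|g(z_2)-m(E+i0)|+|s(z_2)-m(E+i0)|\le C\varepsilon.\tag{C5}$$
Here we passed from the grid to all $E$ using $|\partial_zg|\le\operatorname{Im}g/\operatorname{Im}z$, and the same bound for $s$.

*The limit $w\to\infty$.* We have $Kx=\alpha(qPx-pQx)$ and $\|G(z_2)\|\le N/w$. Direct differentiation gives
$$\frac1N\operatorname{div}_x(Kx)=\omega\,\vartheta(g(z_2))\vartheta(s(z_2))\Big[\beta f(\delta p)\big(q\operatorname{Im}s(z_1)-p\operatorname{Im}s(z_2)\big)+2\delta f'(\delta p)\,q\,\frac{\|Px\|^2}N\Big]+O(1/w),$$
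with a constant depending only on $f,\delta,\omega$. Define for $E\in\mathbb R$
$$F(E)=\beta f(\delta p)\big(\operatorname{Im}s(z_1)-p\big)+2\delta f'(\delta p)\|Px\|^2/N.$$
Both expressions are $O(1+\operatorname{Im}s(z_1))$, uniformly in $w$.

The function $\operatorname{Im}s(z_1)$ is asymptotically uniformly integrable in $E$. Indeed, eigenvalues at distance at least $\rho/N$ from their neighbors contribute a function bounded in terms of $\rho$ and $\delta$. By Theorem 2(ii), the other eigenvalues contribute a function whose integral is small in probability. So Lemma 14 and (C5), with $\varepsilon\to0$, give
$$\int\omega(E)\operatorname{Im}m(E+i0)\,F(E)\,dE\to0.$$

Choose $\omega$ so that $\omega\operatorname{Im}m$ takes values in $[0,1]$ and equals $1$ for $|E|\le2-\rho$. We have $|F|\le C(\operatorname{Im}s(z_1)+p)$. By the semicircle law and (C4), the integral of this bound over $|E|>2-\rho$ is small when $\rho$ is small. Hence, for every $f$ and $\delta$,
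$$\int_{\mathbb R}F(E)\,dE\to0.\tag{C6}$$

*The limit $\delta\to0$.* Let $t_j(E)=(1+N^2(E-\lambda_j)^2/\delta^2)^{-1}$. Then
$$\delta F=F_0\Big(\sum_ja_jt_j,\ \sum_jt_j,\ \sum_ja_jt_j^2\Big),\qquad F_0(u,v,r)=\beta f(u)(v-u)+2f'(u)r.$$
Let $j(E)$ index an eigenvalue nearest to $E$. Since $f$ has compact support and $t_j\le1$,
$$\Big|\delta F-\sum_jF_0(a_jt_j,t_j,a_jt_j^2)\Big|\le C_f\sum_{j\ne j(E)}(1+a_j)t_j.$$
After division by $\delta$, the right side has integral at most
$$\frac{C_f}N\sum_j(1+a_j)\min\Big(1,\frac\delta{Nd_j}\Big),$$
where $d_j=\min_{l\ne j}|\lambda_l-\lambda_j|$. By Theorem 2(ii) and (C4), this is small in probability when $\delta$ is small.

The single terms can be integrated exactly, and the result does not depend on $\delta$. Thus (C6) yields
$$\int\big[\beta(1-a)\phi(a)+2a\phi'(a)\big]\,d\nu(\mathcal U,x)(a)\to0,\qquad\phi(a)=\int_{\mathbb R}f\Big(\frac a{1+t^2}\Big)\frac{dt}{1+t^2}.\tag{C7}$$

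*Solving the equation.* The measures $\nu(\mathcal U,x)$ have mean one, and the integrand in (C7) is continuous and $O(\sqrt a)$. The relations (C7) therefore pass to weak limits. Let $\nu$ be a probability measure of mean at most one for which all these integrals vanish.

By dominated convergence we may take $f(a)=a^{iy}$ for $a>0$, with $y\in\mathbb R$. Then
$$\phi(a)=\sqrt\pi\,\frac{\Gamma(1/2+iy)}{\Gamma(1+iy)}\,a^{iy},$$
and the constant is nonzero. Hence
$$\int_{a>0}\big[\beta(1-a)+2iy\big]a^{iy}\,d\nu(a)=0\quad\text{for all }y.$$
By Fourier inversion in the variable $\ln a$, the restriction of $\nu$ to $(0,\infty)$ is a multiple of $\varrho_\beta$. So $\nu=\lambda\varrho_\beta+(1-\lambda)\delta_0$, and its mean is $\lambda$.

For limits of measures satisfying (C4) we have $\lambda\ge1-C\varepsilon$. Along such a sequence of measures of mean one, the distance to $\varrho_\beta$ tends to $2(1-\lambda)$. By weak compactness, there are finitely many test functions $f$ such that (C4) and sufficient smallness of their integrals in (C7) imply $d(\nu(\mathcal U,x),\varrho_\beta)\le C\varepsilon$. These conditions hold for all $x\in\mathcal X_N$ with probability at least $1-\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, Theorem 3 follows. ∎

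## Appendix D: Proof of Proposition 6

We prove the statement for approximate eigenvectors, in the spirit of [26]. The comparison with the Gaussian case uses Lindeberg's method for a smoothed minimum [27].

Fix $\varepsilon>0$, and fix the matrix $X^{(t)}$ to which each $v_t$ belongs. Let $\mathcal V$ be the deterministic set of tuples $(v_t,\lambda_t)_{t\le k}$ with the following properties: each $v_t$ is a unit vector with $\|v_t\|_\infty\le N^{-2/5}$, each $|\lambda_t|\le2$, and some unit vector $y=\sum c_tv_t$ with $|c_t|\le2$ satisfies $d(\nu(\mathcal B,y),\varrho_\beta)\ge\varepsilon$. Put
$$\mathcal L=\frac1N\sum_{t,i}\ell\Big(\sqrt N\,\big((X^{(t)}-\lambda_t)v_t\big)_i\Big),\qquad\ell(u)=\frac{|u|^2}{1+|u|^2}.$$
By Theorem 2(i), a counterexample to the proposition gives a point of $\mathcal V$ with $\mathcal L=O(1/N)$. It therefore suffices to show that $\inf_{\mathcal V}\mathcal L$ stays above a positive constant with probability tending to one.

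*Gaussian matrices.* Suppose first that the matrices belong to the invariant Gaussian ensembles. All statements below hold with probability tending to one. Fix a small $\rho$ and then a much smaller $\delta$. If $\mathcal L\le\delta$, then
$$(X^{(t)}-\lambda_t)v_t=r_t+r_t',$$
where $r_t$ has at most $2\delta N$ nonzero coordinates and $\|r_t'\|^2\le2\delta$.

The projection $P_t=\mathbf 1\{|X^{(t)}-\lambda_t|\le\rho\}$ dominates one of finitely many spectral projections, each Haar distributed given its rank and of rank at least $c\rho^{3/2}N$. Concentration on the sphere and a net argument give $\|P_tr\|\ge c\rho^{3/4}\|r\|$ for all $r$ with at most $2\delta N$ nonzero coordinates. Since $\|P_tr_t\|\le\rho+\sqrt{2\delta}$, we conclude that $\|(X^{(t)}-\lambda_t)v_t\|\le C\rho^{1/4}$.

Hence $v_t$ lies within $C\rho^{1/8}$ of the spectral subspace of an interval of length $C\rho^{1/8}$. The interval can be taken from a fixed finite family. For each choice of intervals, the sum of these subspaces is rotation invariant in law and has dimension at most $Ck\rho^{1/8}N$.

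The function $y\mapsto d(\nu(\mathcal B,y),\varrho_\beta)$ is 2-Lipschitz on the sphere and has mean $o(1)$. By the Dvoretzky–Milman theorem [24], it is below $\varepsilon/2$ on the unit sphere of each such sum when $\rho$ is small. The vector $y$ in the definition of $\mathcal V$ lies within $Ck\rho^{1/8}$ of one of these spheres, which is a contradiction for small $\rho$. Thus $\inf_{\mathcal V}\mathcal L\ge\delta$.

*Comparison.* The diagonals of all the matrices have norm $o(1)$ and may be set to zero. When the matrices have norm at most $3$, the function $\mathcal L$ is Lipschitz on $\mathcal V$ with a constant independent of $N$. Choose a deterministic net $\mathcal N\subset\mathcal V$ of size $e^{CN}$ on which the infimum changes by at most $\delta/10$. For a large fixed $b$, the function
$$F=-\frac1{bN}\ln\sum_{\mathcal N}e^{-bN\mathcal L}$$
is then within $\delta/5$ of $\inf_{\mathcal V}\mathcal L$.

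Because $\|v_t\|_\infty\le N^{-2/5}$, the derivatives of $F$ of order $l\le3$ in a single entry $\xi_{ij}$ are $O(N^{-1-2l/5})$. Replace the $O(N^2)$ off-diagonal entries one at a time by Gaussian variables, which have the same first two moments. The mean of any function of $F$ with three bounded derivatives changes by $O(N^{-1/5})$. Hence $\inf_{\mathcal V}\mathcal L\ge\delta/2$ with probability tending to one for Wigner matrices as well. ∎
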